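# A fixed-parameter approximation scheme for capacitated hypergraph vertex separation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of deleting at most $s$ vertices of a hypergraph so that the rest falls into $k$ shores of at most $u$ vertices each. We give a deterministic algorithm that either reports correctly that this is impossible, or deletes at most $s$ vertices and forms $k$ shores of at most $(1+\varepsilon)u$ vertices each. It runs in time $2^{O(s\log(1/\varepsilon))+\tilde O(1/\varepsilon)}$ times a fixed polynomial, with $k$ and $u$ part of the input. For $k=\infty$ the exponential factor is $(45/\varepsilon)^s$. Under the Exponential Time Hypothesis, the first term of the exponent is optimal up to a constant factor, and the second cannot be lowered by a power of $1/\varepsilon$. The main tool is a container theorem: all connected sets of bounded size with a given root and at most $j$ neighbors are covered by $(22/\varepsilon)^j$ such sets of slightly larger size. We also obtain fixed-parameter approximation schemes for balanced $k$-way hypergraph partitioning (again with relaxed capacity), vertex integrity, and the critical node problem.

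**Keywords** Hypergraph · Balanced vertex separator · Matrix decomposition · Parameterized approximation

**Mathematics Subject Classification** 90C27 · 68Q27 · 68W25

## 1 Introduction

An instance of the capacitated hypergraph vertex separator problem (CHVS) consists of a hypergraph $\mathcal H=(V,\mathcal E)$ on $n$ vertices, a capacity $u\in\mathbb N_{>0}$, and a bound $k\in\mathbb N_{>0}\cup\{\infty\}$. A *$(k,u)$-separator* is a set $S\subseteq V$ with a partition of $V\setminus S$ into at most $k$ *shores* of at most $u$ vertices each, such that no hyperedge meets two shores. One wants $|S|$ to be small.

The problem is hard even for very small separators. With $k$ in the input, deciding whether $S=\emptyset$ works already contains the strongly $\mathcal{NP}$-hard BIN PACKING problem. For $k=\infty$ the problem is W[1]-hard in the parameter $|S|$ [12]. We show that both obstacles disappear when the capacity may be exceeded by a small fraction. No loss in the size of the separator is needed.

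Let $G$ be the clique graph of $\mathcal H$, in which two vertices are adjacent if they share a hyperedge. Shores are unions of components of $G-S$. We write $N(A)$ for the set of vertices outside $A$ with a neighbor in $A$, and $\partial(A):=|N(A)|$. We assume $u\le n$, and $k\le n$ if $k$ is finite. The tolerance $\varepsilon\le1/2$ is the reciprocal of an integer. Every $\varepsilon<1/u$ asks for an exact solution, so we assume $1/\varepsilon\le 2n$ in Theorem 1. The notation $O^*$ hides a fixed polynomial in the input size.

**Applications and literature** If vertices are the rows of a matrix and hyperedges are its columns, a separator is the border of a single-bordered block-diagonal form with $k$ blocks. Such forms are used, for instance, to derive Dantzig-Wolfe reformulations [6]. Borndörfer et al. [7] solve the CHVS by branch-and-cut. Bastubbe and Lübbecke [4] solve it by branch-and-price, which makes large $k$ accessible in practice. Ciccarelli et al. [10] treat an uncapacitated relative by branch-and-price.

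Worst-case guarantees are known in the following cases.

- For $k=\infty$, Drange et al. [12] give an exact algorithm with running time $O^*(u^{O(s)})$, where $s$ bounds the separator size. This is fixed-parameter tractable only if the shores are small as well.
- For $k=\infty$, Lee [19] meets the capacity $(1+\varepsilon)u$ in polynomial time, at the price of a factor $O(\varepsilon^{-1}\log u)$ in the separator size.
- The closest result is due to Feige and Mahdian [13]. For two-sided separators with $u$ a constant fraction of $n$, they keep the size $s$ and exceed the capacity by $\varepsilon n$, in time exponential in $s\cdot\mathrm{poly}(1/\varepsilon)$. Anand et al. [1] extend this to digraphs. Both algorithms enumerate partitions of a random sample. Their error is relative to $n$, so an error relative to $u$ costs time exponential in $n/u$, which is about the number of shores.

For edge cuts in graphs, minimum bisection is fixed-parameter tractable in the cut size [11], but exactly balanced partitioning into many parts is W[1]-hard [5]. With capacity $(1+\varepsilon)u$, polynomial algorithms lose a polylogarithmic factor in general graphs [2] and nothing on trees [14].

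**Our contribution** We remove the dependence on the number and the size of the shores.

**Theorem 1** *There is a deterministic algorithm that, given $\mathcal H,k,u,s,\varepsilon$, either reports correctly that no $(k,u)$-separator of size at most $s$ exists, or returns a $(k,\lfloor(1+\varepsilon)u\rfloor)$-separator of size at most $s$. Its running time is*

*(a) $O^*\big(2^{O(s\log(1/\varepsilon)+\varepsilon^{-1}\log^4(1/\varepsilon))}\big)$ for arbitrary $k$;*

*(b) $O^*\big((45/\varepsilon)^s\big)$ for $k=\infty$;*

*(c) $O^*\big((k/\varepsilon)^{O(s+k)}\big)$ for finite $k$.*

For fixed $\varepsilon$, borders of logarithmic size are thus found in polynomial time for every number of blocks. To our knowledge, no fixed-parameter scheme in $s$ alone was known when $k$ is part of the input. Already for $k=2$, part (c) lowers the dependence on $\varepsilon$ in the exponent of [13] from polynomial to logarithmic. Section 3 gives lower bounds under the Exponential Time Hypothesis (ETH) and further consequences.

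Our starting point is an observation in [4, Sect. 2.3]: without its capacity constraint, the pricing problem is a minimum cut problem whose optimum can be uncrossed with a capacitated optimum. We put a price on the capacity, as Hayrapetyan et al. [16] do for unbalanced cuts. We then branch in the manner of important separators [9, 20]. The new ingredient is a choice of branching vertex that makes each branch gain a full unit, although the price of a single vertex is tiny. The final packing step tracks components by size class, as in [2, 14].

## 2 Approximation scheme

### 2.1 Containers

A graph has at most $\binom{a+j-1}{j}$ connected sets with $a$ vertices and $j$ neighbors that contain a given vertex [15]. The dependence on $a$ vanishes if it suffices to list slightly larger supersets.

**Theorem 2** *Let $G$ be a graph, $t$ a vertex, $j\ge1$ an integer, and $a>0$ rational. In time $O^*((22/\varepsilon)^j)$ one can deterministically compute a family of at most $(22/\varepsilon)^j$ connected sets $K\ni t$, each with $|K|\le(1+\varepsilon)a$ and $\partial(K)\le j$, with the following property. Every connected set $C\ni t$ with $|C|\le a$ and $\partial(C)\le j$ is contained in a member of the family.*

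We call the members *containers*. It is essential that the number of neighbors does not grow at all.

*Example 1* Let $G$ consist of $j$ long paths glued at a common end $t$, and let $a$ be an integer. There are $\binom{a+j-2}{j-1}$ connected sets of size $a$ through $t$. A container includes at most $\binom{\lfloor\varepsilon a\rfloor+j-1}{j-1}$ of them. The quotient tends to $(1/\varepsilon)^{j-1}$ as $a\to\infty$, so the base in Theorem 2 is optimal up to a constant factor.

### 2.2 Pricing the capacity

For all sets $A,B$ and every vertex $x$,

$$
\mathbf 1[x\in N(A\cup B)]+\mathbf 1[x\in N(A\cap B)]\le \mathbf 1[x\in N(A)]+\mathbf 1[x\in N(B)].
$$

Summing over $x$ shows that $\partial$ is submodular. Looking at the vertices $x\in B\cap N(A)$ shows in addition that

$$
\partial(A\cup B)+\partial(A\cap B)=\partial(A)+\partial(B)\quad\Longrightarrow\quad B\cap N(A)\subseteq N(A\cap B). \tag{1}
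$$

Fix $\delta>0$. We use two prices for a vertex:

$$
f(M):=\partial(M)+\frac{|M|}{\delta},\qquad g(M):=\partial(M)+\frac{|M|}{2\delta}.
$$

Both functions are submodular. Each can be minimized over the supersets of a given set $A$ by one minimum cut computation. To see this, split every vertex $v$ into an arc $v'v''$ of capacity one. Add uncapacitated arcs $v''w'$ for adjacent $v,w$, and from the source to $v''$ for $v\in A$. Finally join each $v''$ to the sink with capacity equal to the price. The set $M$ consists of the vertices $v$ with $v''$ on the source side.

Call $A$ *closed* if $g(M)\ge g(A)$ for all $M\supseteq A$. A minimizer of $g$ over the supersets of any set is closed. For closed $A$, the integrality of $\partial$ gives

$$
M\supseteq A,\quad |M\setminus A|<2\delta\quad\Longrightarrow\quad \partial(M)\ge\partial(A). \tag{2}
$$

**Definition 1** Let $A$ be closed. A set $M\supseteq A$ is *tight* if $\partial(M)=\partial(A)$ and $|M\setminus A|<\delta$. A vertex is *near* if it lies in a tight set, and *far* otherwise.

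**Proposition 1** *Let $A$ be closed and $M\supseteq A$. Then $f(M)\ge f(A)$. Moreover, $f(M)<f(A)+1$ holds if and only if $M$ is tight.*

*Proof* We have

$$
f(M)-f(A)=g(M)-g(A)+\frac{|M\setminus A|}{2\delta}\ge\frac{|M\setminus A|}{2\delta}\ge 0 .
$$

If the left side is less than one, then $|M\setminus A|<2\delta$, and (2) gives $\partial(M)\ge\partial(A)$. So

$$
f(M)-f(A)=\big(\partial(M)-\partial(A)\big)+|M\setminus A|/\delta
$$

is the sum of a nonnegative integer and a nonnegative number. As it is less than one, $M$ is tight. The converse is immediate. □

Hence one minimum cut computation decides whether a vertex is near. Forcing a far vertex into $A$ raises the minimum of $f$ by at least one. The next result supplies a far vertex that is also safe to delete. It is the reason for using two different prices.

**Proposition 2** *If $A$ is closed and $\partial(A)\ge1$, then some far vertex has a near neighbor.*

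*Proof* Suppose not. The set $A$ is tight, so every vertex joined to $A$ by a path is near.

Let $M,M'$ be tight. By (2), both $\partial(M\cap M')$ and $\partial(M\cup M')$ are at least $\partial(A)$. By submodularity, both equal $\partial(A)$. Together with (1) this yields:

(i) $M\cap M'$ is tight;

(ii) $M\cup M'$ is tight whenever it is contained in a tight set;

(iii) $M'\cap N(M)\subseteq N(M\cap M')$.

By (i), every near vertex $w$ lies in a smallest tight set $M_w$. Call $w$ *anchored* if a path inside $M_w$ joins it to $A$. Every vertex of $N(A)$ is anchored. Choose an anchored vertex $w\notin A$ with $|M_w|$ maximum.

Every component of $G[M_w]$ meets $A$. Indeed, the union of the components that meet $A$ contains $w$, and its neighborhood is a subset of $N(M_w)$. It is therefore tight by (2), and so equals $M_w$.

Consider any $x\in N(M_w)$. It is joined to $A$ by a path and hence is near. If $w\in M_x$, then $M_w\subseteq M_x$ by the minimality of $M_w$. Then $x\notin A$ is anchored and $|M_x|>|M_w|$, contrary to the choice of $w$. Thus $w\notin M_x$.

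The set $N(M_w)$ has $\partial(A)\ge1$ elements. Put

$$
M':=\bigcup_{x\in N(M_w)}(M_x\cap M_w).
$$

By (i) and (ii), $M'$ is a tight subset of $M_w$, and it does not contain $w$. By (iii), every $x\in N(M_w)$ has a neighbor in $M'$. Hence $N(M_w)\subseteq N(M')$. These two sets have the same size, so they are equal, and $N(M')$ is disjoint from $M_w$.

However, a path inside $M_w$ leads from $A\subseteq M'$ to $w\notin M'$. It must contain a vertex of $N(M')$, a contradiction. □

### 2.3 Branching

Algorithm 1 maintains a set $A$ of accepted vertices and a set $X$ of deleted vertices. A subscript $X$ means that a function is evaluated in $G-X$. The terms closed, tight, near and far also refer to that graph. We set

$$
\delta:=\frac{\varepsilon a}{3j},\qquad b:=4j+\frac{3j}{\varepsilon},
$$

and call $\mathrm{Branch}(\{t\},\emptyset,0)$.

**Algorithm 1** $\mathrm{Branch}(A,X,i)$

1. If $|X|>j$ or $i>b$, return.
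2. Replace $A$ by a minimizer of $g_X$ over the sets $M$ with $A\subseteq M\subseteq V\setminus X$.
3. If $\partial_X(A)=0$, let $K$ be the component of $t$ in $G-X$. Output $K$ if $|K|\le(1+\varepsilon)a$, and return in either case.
4. Find a far vertex $v$ that has a near neighbor.
5. Call $\mathrm{Branch}(A\cup\{v\},X,i+1)$.
6. Call $\mathrm{Branch}(A,X\cup\{v\},i)$.

*Proof of Theorem 2* Line 4 succeeds by Proposition 2. Consider the tree of the calls that pass line 1. A path from its root uses line 5 at most $b$ times and line 6 at most $j$ times. So the number of leaves is at most

$$
\binom{b+j}{j}\le\big(e(5+3/\varepsilon)\big)^j\le(22/\varepsilon)^j .
$$

The depth is at most $n$, and each call takes $O(n)$ minimum cut computations. Every output satisfies $N(K)\subseteq X$, hence $\partial(K)\le j$.

Now fix a connected set $C_0\ni t$ with $|C_0|\le a$ and $\partial(C_0)\le j$. We follow one path of the recursion and maintain a set $C$, initially $C_0$, such that

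$$
A\cup C_0\subseteq C\subseteq V\setminus X, \tag{3}
$$

$$
|X|+\partial_X(C)\le j, \tag{4}
$$

$$
|C|+2\delta\big(|X|+\partial_X(C)\big)\le a+2\delta j+\delta|X|. \tag{5}
$$

These conditions hold initially. They imply $|X|\le j$ and $|C|\le a+3\delta j=(1+\varepsilon)a$.

*Line 2.* Let $A^*$ be the minimizer, and replace $C$ by $C\cup A^*$. Since $C\cap A^*\supseteq A$, submodularity gives

$$
g_X(C\cup A^*)\le g_X(C)+g_X(A^*)-g_X(C\cap A^*)\le g_X(C).
$$

So the left side of (5) does not increase. As $|C|$ does not decrease, $\partial_X(C)$ does not increase either, which preserves (4).

*The case $v\in C$.* We follow line 5 and keep $C$.

*The case $v\notin C$.* We follow line 6. Let $M$ be a tight set containing a neighbor of $v$, and put $C':=C\cup M$. By (2) we have $\partial_X(C\cap M)\ge\partial_X(A)=\partial_X(M)$. Submodularity therefore gives $\partial_X(C')\le\partial_X(C)$.

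Since $v$ is far, $v\notin M$. Thus $v$ lies outside $C'$ and has a neighbor in $C'$, so

$$
|X\cup\{v\}|+\partial_{X\cup\{v\}}(C')=|X|+\partial_X(C')\le|X|+\partial_X(C).
$$

Finally, $|C'|<|C|+\delta$, while the right side of (5) grows by $\delta$. So (3)–(5) hold with $C'$ in place of $C$.

It remains to check that line 1 never stops this path. Let

$$
\mu:=|X|+\min\{f_X(M):A\subseteq M\subseteq V\setminus X\}.
$$

This quantity is nonnegative, and it does not decrease when $A$ or $X$ grows. By Proposition 1 it increases by at least one in line 5. Hence

$$
i\le\mu\le|X|+f_X(C)\le j+(1+\varepsilon)a/\delta=b .
$$

The path therefore ends in line 3. There $K\subseteq A\subseteq C$, so $K$ is output. Since $C_0$ is connected, contains $t$ and avoids $X$, we have $C_0\subseteq K$. □

*Remark 1* Branching on an arbitrary neighbor of $A$, as for important separators, would not suffice. In Example 1, accepting such a vertex raises $\mu$ by only $1/\delta$, so the depth would grow with $a$.

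### 2.4 Arbitrarily many shores

Fix a finite set $\mathcal A$ of positive sizes whose largest element is at least $u$. For $|C|\le u$, let $a(C)$ be the smallest element of $\mathcal A$ that is at least $|C|$.

A *configuration* consists of a set of deleted vertices, a cost, and a classification of the remaining components of $G$ as *frozen* or as *pieces*. Initially nothing is deleted, the cost is zero, and all components are pieces.

A *move* on a piece $Q$ uses one fixed vertex $t\in Q$ and has one of two forms.

- Delete $t$, at cost $1$.
- Choose $j\ge1$, $a\in\mathcal A$, and a container $K$ for $(G[Q],t,j,a)$. Delete the neighbors of $K$ in $Q$ and freeze $K$, at cost $j$.

The other components into which $Q$ splits become pieces. The number of deleted vertices never exceeds the cost.

**Definition 2** Let $S$ be a $(k,u)$-separator with $|S|\le s$. A configuration *follows* $S$ if two conditions hold.

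- Its cost plus the number of vertices of $S$ that lie in pieces is at most $s$.
- Every frozen component $K$ contains a set $C_K$ that lies in one shore of $S$ and satisfies $|K|\le(1+\varepsilon)a(C_K)$.

The initial configuration follows $S$.

**Proposition 3** *If a configuration follows $S$ and a piece $Q$ meets $S$, then some move on $Q$ yields a configuration that follows $S$.*

*Proof* If $t\in S$, delete $t$. Otherwise let $C$ be the component of $t$ in $G[Q]-S$. It lies in one shore of $S$. Its neighbors in $Q$ all belong to $S$. Their number $j$ is positive, because $Q$ is connected and meets $S$.

Choose a container $K\supseteq C$ for $(G[Q],t,j,a(C))$, and put $C_K:=C$. Each of the $j$ neighbors of $C$ either lies in $K$ or is deleted. So the cost rises by $j$, and at least $j$ vertices of $S$ leave the pieces. □

*Proof of Theorem 1(b)* Take $\mathcal A=\{u\}$. While some piece has more than $u$ vertices, select one and branch over all moves on it that keep the cost at most $s$.

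Such a piece meets every $(k,u)$-separator. If a separator of size at most $s$ exists, Proposition 3 therefore yields a branch that ends with all pieces of size at most $u$. Frozen components have size at most $(1+\varepsilon)u$, so this branch gives the required separator.

With remaining budget $r$, the number of leaves is at most $T(r)$, where $T(0)=1$ and

$$
T(r)=T(r-1)+\sum_{j=1}^r(22/\varepsilon)^j\,T(r-j).
$$

Since $1/45+\sum_{j\ge1}(22/45)^j<1$, induction gives $T(s)\le(45/\varepsilon)^s$. □

### 2.5 Bounded number of shores

For finite $k$, it may be necessary to cut components that already respect the capacity, so that they can be packed. We aim for capacity $(1+\varepsilon)^4u$ with $\varepsilon\le1/16$. Replacing $\varepsilon$ by $\varepsilon/8$ then gives the theorem. If $n>ku+s$, no separator of size at most $s$ exists and we stop.

Let $\mathcal A$ consist of the numbers $\varepsilon u(1+\varepsilon)^i$, $i\ge0$, up to the first one that is at least $u$. There are $(1/\varepsilon)^{O(j)}$ moves of cost $j$ on any piece. Call a component *large* if it has more than $2\varepsilon u$ vertices, and *small* otherwise.

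**Proposition 4** *Suppose that a configuration follows $S$ and that no large piece meets $S$. Then its large components, frozen or not, fit into $k$ bins of capacity $(1+\varepsilon)^2u$.*

*Proof* For a large frozen component $K$ we have $a(C_K)>\varepsilon u$, as otherwise $|K|\le2\varepsilon u$. Hence $a(C_K)\le(1+\varepsilon)|C_K|$, and $|K|\le(1+\varepsilon)^2|C_K|$.

A large piece $K$ is connected and avoids $S$, so it lies in one shore. Put $C_K:=K$ in this case.

The sets $C_K$ are disjoint. Assigning each $K$ to the shore that contains $C_K$ gives the packing. □

**Proposition 5** *Given a configuration of cost at most $s$ and a packing of its large components into $k$ bins of capacity $(1+\varepsilon)^4u$, one can compute in polynomial time a $(k,\lfloor(1+\varepsilon)^4u\rfloor)$-separator of size at most $s$.*

*Proof* Put each small component in turn into a bin that currently holds fewer than $u$ vertices. Such a bin then holds at most $(1+2\varepsilon)u$ vertices. If there is no such bin, add the component to the separator.

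If this never happens, the separator consists of the at most $s$ deleted vertices. Otherwise every bin holds at least $u$ vertices, and the separator has size at most $n-ku\le s$. □

Divide the sizes between $2\varepsilon u$ and $(1+\varepsilon)^2u$ into $R=O(\varepsilon^{-1}\log(1/\varepsilon))$ classes, each spanning a ratio of at most $1+\varepsilon$. The *profile* of a configuration is the vector that counts its large components in each class.

**Algorithm 2** Separator with $k$ shores

1. Branch over all moves on a piece with more than $u$ vertices, as in Sect. 2.4. Perform steps 2–4 for every resulting configuration in which all pieces have size at most $u$.
2. For each large piece $Q$, list all sequences of moves of total cost at most $s$ that act on large pieces contained in $Q$. Include the empty sequence.
3. Process these pieces $Q$ one by one, choosing one sequence for each and keeping the total cost at most $s$. For every attainable pair of cost and profile, retain only one configuration.
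4. For each retained configuration, run a $(1+\varepsilon)$-approximation for makespan scheduling on $k$ identical machines, with the large components as jobs. If the makespan is at most $(1+\varepsilon)^4u$, apply Proposition 5 and stop.

If step 4 never succeeds, the algorithm reports that no separator exists.

*Proof of Theorem 1(a)* Every output is valid by Proposition 5. Suppose that $S$ is a $(k,u)$-separator of size at most $s$.

By Proposition 3, some branch of step 1 follows $S$. Continue it by applying Proposition 3 as long as a large piece meets $S$. This ends in a configuration to which Proposition 4 applies.

The additional moves split into one listed sequence for each $Q$. Sequences for different pieces do not interact, and their costs and changes of profile add up. Hence step 3 retains a configuration with the same cost and profile. Its large components fit into $k$ bins of capacity $(1+\varepsilon)^3u$, so step 4 succeeds.

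We turn to the running time. Step 1 creates $(1/\varepsilon)^{O(s)}$ configurations. In step 2 we have $|Q|\le u$, so at any time $Q$ contains at most $1/(2\varepsilon)$ large pieces. Each list therefore has length $(1/\varepsilon)^{O(s)}$.

In step 3, at most $s$ of the chosen sequences are nonempty. Each changes every entry of the profile by at most $1/\varepsilon$. So the number of retained configurations is at most

$$
(s+1)(2s/\varepsilon+1)^R=2^{O(s+R\log(1/\varepsilon))},
$$

where we used $R\log(s+1)=O(s+R\log R)$.

For step 4 we use the deterministic scheme of Jansen, Klein and Verschae [18]. It computes a $(1+\varepsilon)$-approximate schedule on identical machines in time $O^*(2^{O(\varepsilon^{-1}\log^4(1/\varepsilon))})$. Multiplying these bounds proves the claim. □

*Proof of Theorem 1(c)* If $n\le2s$, try all $(k+1)^n$ assignments. Otherwise $n\le ku+s$ implies $n\le2ku$, so there are at most $k/\varepsilon$ large pieces at any time. We can then list all $(k/\varepsilon)^{O(s)}$ sequences of moves on large pieces with total cost at most $s$. If a separator of size at most $s$ exists, one of them satisfies the hypothesis of Proposition 4.

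Round the large sizes up to multiples of $\varepsilon^2u$. A bin in Proposition 4 holds at most $1/\varepsilon$ large components, so its rounded load is at most $(1+\varepsilon)^3u$. A dynamic program over the $(1/\varepsilon)^{O(k)}$ vectors of rounded loads finds such a packing, and Proposition 5 completes it. □

## 3 Limits and consequences

### 3.1 Lower bounds

**Proposition 6** *Assume ETH. No algorithm with the guarantee of Theorem 1 runs*

*(a) in time $O^*(2^{o(s\log(1/\varepsilon))})$, even for $k=\infty$; or*

*(b) in time $O^*(2^{O((1/\varepsilon)^{1-\eta})})$ for a constant $\eta>0$, even for $s=0$, when $k$ is part of the input.*

*Proof* Under ETH, the case $k=\infty$ has no exact algorithm with running time $O^*(2^{o(s\log u)})$ [12]. The choice $\varepsilon=1/(2u)$ makes the scheme exact, which proves (a).

Under ETH, makespan scheduling of $m$ jobs on identical machines has no $(1+\varepsilon)$-approximation in time $2^{O((1/\varepsilon)^{1-\eta})}+m^{O(1)}$ [8]. The same holds for the product of the two terms, because $xy\le x^2+y^2$.

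Given a target makespan $T$, round the jobs up to multiples of $\varepsilon T/m$. Represent a job of $p$ units by a separate hyperedge with $p$ vertices. Take one shore per machine, $u=m/\varepsilon+m$, and $s=0$. A schedule of makespan $T$ gives an empty separator. An empty separator for capacity $(1+\varepsilon)u$ gives a schedule of makespan $(1+\varepsilon)^2T$. Binary search on $T$ proves (b). □

### 3.2 Exact solutions for most capacities

The known hardness of the exact problem is confined to a few narrow ranges of the capacity.

**Corollary 1** *Fix $\mathcal H,k,s,\varepsilon$. There are at most $s+1$ intervals of the form $[x,(1+\varepsilon)x)$ with the following property. If $u$ lies outside these intervals and admits a $(k,u)$-separator of size at most $s$, then a minimum $(k,u)$-separator is found, without any violation of the capacity, within the time bounds of Theorem 1.*

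*Proof* For $0\le i\le s$, let $x_i$ be the least capacity that admits a separator of size at most $i$, if there is one. Take the intervals $[x_i,(1+\varepsilon)x_i)$.

Suppose that the optimum for $u$ is $i$ and that $u$ lies outside these intervals. Then $u':=\lfloor u/(1+\varepsilon)\rfloor\ge x_i$. Run Theorem 1 with capacity $u'$ and budgets $0,1,2,\dots$. It succeeds with a budget of at most $i$, and its shores have at most $u$ vertices. □

### 3.3 Balanced hypergraph partitioning

In the usual partitioning problem, nodes are assigned to $k$ parts, and a net is cut if it meets two parts. Edge cuts in graphs are a special case.

**Corollary 2** *Suppose that the nodes of a hypergraph can be split into $k$ parts of at most $u$ nodes while cutting at most $s$ nets. Then a partition into $k$ parts of at most $(1+\varepsilon)u$ nodes that cuts at most $s$ nets can be found within the time bounds of Theorem 1(a) and (c).*

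*Proof* Let there be $m$ nets, and put $B:=(2m+s)/\varepsilon$. Build a CHVS instance with one vertex for each net and $B$ vertices for each node. For each node, add a hyperedge consisting of its $B$ vertices and the vertices of its nets. The assumed partition gives a $(k,Bu+m)$-separator of size at most $s$.

Apply Theorem 1. Since $B>s$, some vertices of each node survive, and they lie in one shore. Assign the node to this shore. Only nets in the separator can be cut.

A shore that receives $x$ nodes has at least $Bx-s$ vertices. Hence

$$
x\le\frac{(1+\varepsilon)(Bu+m)+s}{B}\le(1+2\varepsilon)u .
$$

Rescaling $\varepsilon$ finishes the proof. □

### 3.4 Network robustness

The *vertex integrity* of a graph is the minimum, over all $S$, of $|S|$ plus the size of a largest component of $G-S$. If its value is $p$, it can be computed exactly in time $O^*(p^{O(p)})$ [12].

The *critical node problem* [3] asks to delete at most $s$ vertices so as to minimize the number of pairs of vertices that remain connected. It is W[1]-hard in the parameter $s$ [17].

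**Corollary 3** *Vertex integrity can be approximated within $1+\varepsilon$ in time $O^*((45/\varepsilon)^p)$. The critical node problem can be approximated within $1+\varepsilon$, deleting at most $s$ vertices, in time $O^*((s/\varepsilon)^{O(s)})$.*

*Proof* For vertex integrity, apply Theorem 1(b) to all pairs $(s,u)$ in order of increasing $s+u$. The first success has value at most $(1+\varepsilon)p$.

For the critical node problem, put $\varphi(x):=\binom x2$ and assume $\varepsilon\le1/4$. Let $\mathcal A$ consist of the powers of $1+\varepsilon$ up to the first one that is at least $n$.

For a connected set $Q$ and a budget $r$, define $F(Q,r)$ as the minimum of $\varphi(|Q|)$ and the values of all moves on $Q$ of cost $j\le r$. The value of a move is $\varphi(|K|)$ for its frozen set, if there is one, plus the least value of $\sum F(Q',r')$. The sum runs over the new pieces $Q'$, with budgets $r'$ adding up to at most $r-j$. The best distribution of the budget is a knapsack computation. The components of the input graph are combined in the same way. Every value obtained belongs to a feasible solution.

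Let $S$ be optimal for $(Q,r)$. If $S=\emptyset$, then $F(Q,r)$ is optimal. Otherwise take the move from the proof of Proposition 3. If it freezes a set $K$, then $|K|\le(1+\varepsilon)^2|C|$. This gives $K=C$ when $|C|=1$, and $\varphi(|K|)\le(1+O(\varepsilon))\varphi(|C|)$ in all cases.

The new pieces contain at most $r-j$ vertices of $S$. Deleting these leaves disjoint subsets of the components of $G[Q]-S$, not using the component $C$ if a set was frozen. Since $\varphi$ is monotone and superadditive, induction on $r$ shows that $F(Q,r)$ is within a factor $1+O(\varepsilon)$ of the optimum. The factor does not accumulate, because each frozen set is charged once.

There are $(\varepsilon^{-1}\log n)^{O(j)}$ moves of cost $j$, and the new pieces of a move are disjoint. The recursion thus takes time $O^*((\varepsilon^{-1}\log n)^{O(s)})$. The claim follows from $(\log n)^s\le s^{O(s)}n$ after rescaling $\varepsilon$. □

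## 4 Conclusion

Once the capacity may be exceeded by a factor $1+\varepsilon$, the exponential part of the running time for the CHVS depends only on $\varepsilon$ and the size of the border. Neither the number of blocks nor their size enters it, and under ETH the dependence on the border is optimal up to a constant factor in the exponent.

The result is a worst-case bound, and we have made no computational experiments. Two questions remain. We do not know whether the polynomial factor can be made linear. It would also be interesting to see whether containers, which need only minimum cut computations, are useful as columns in branch-and-price when shores are large and have few neighbors.
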